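# SGD Noise Can Undo Low Rank and Neural Collapse: An Example in ReLU Classifiers Trained with the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) with weight decay is believed to favor low-rank weight matrices and Neural Collapse. We construct an example in which its noise does the opposite. We consider bias-free ReLU classifiers trained under the square loss with small weight decay, with or without normalization of the layers. For arbitrarily large $n$ we give linearly separable training sets of at most $8n$ points in $\mathbb R^n$, tuned close to a tie between two solutions. With one hidden layer, every global minimizer has a rank-one first layer and collapsed features.

We start from an explicit network at a prescribed small distance from such a minimizer and use a small constant learning rate in a data-dependent range. Full-batch gradient descent returns to rank one and collapse. With high probability, SGD with any smaller batch instead moves to a first layer of full rank $n$, whose least singular value is within a factor 4 of the largest possible. The within-class variance grows to at least two thirds of the between-class variance. This lasts for a stretched-exponential number of steps, while the loss stays nearly optimal and all margins stay nearly equal. At every greater depth, the same separation between the two algorithms holds in the first layer.

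## 1 Introduction

A common view is that the noise of small minibatches makes a trained network simpler. Xu, Rangamani, Liao, Galanti and Poggio [1] give it a precise form for ReLU classifiers trained with the square loss, normalization and weight decay. They consider points at which the gradient of every minibatch vanishes. At such points all weight matrices have rank at most two [1, Lemma 8]. If the margins are also equal, the last-layer features exhibit Neural Collapse [1, Theorems 5 and 6].

As they observe, such points generally do not exist, so SGD keeps fluctuating. They read the rank constraint as a bias of SGD towards low rank. Can their conclusions be extended, at least approximately, to the states that SGD actually visits? Is SGD at least no worse than gradient descent (GD) in rank and collapse?

We show that the answer to both questions is no, even under favorable conditions. In our example the global minimizer has rank one, it is collapsed, its margins are equal, and training starts next to it. GD recovers the rank-one structure, and minibatch noise destroys it.

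The idea is as follows. Weight decay leaves a residual on every example, and sampling these residuals kicks the incoming weights of every active neuron. The fit to the data undoes each kick, and in doing so shrinks the neuron slightly. A neuron that fires on a whole class, as collapse requires, is kicked more often than a neuron that fires on part of it. We build data on which the first kind of neuron can be replaced at almost no cost, but only by a full-rank family of the second kind.

**Contributions**

- We construct the training sets and, for one hidden layer of any width at least two, find all global minimizers (Theorem 1).
- We prove that GD, started from an explicit family of networks of any depth, drives the first layer to rank one and its features to collapse (Theorem 2).
- We prove that SGD, with the same data, start and small learning rate, drives the first layer to full rank and undoes the collapse of its features (Theorem 3). This holds for every batch size below the size of the training set.

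## 2 Related Work

Most results on SGD and rank point towards low rank. Galanti et al. [2] bound the approximate rank by a quantity proportional to the batch size divided by the product of learning rate and weight decay. That bound is vacuous at our learning rates. For regularized deep linear networks, Wang and Jacot [3] show that SGD can jump from higher to lower rank but not back. Varre et al. [4] prove a rank deficiency caused by label noise in linear networks, and Chen et al. [5] show that noise attracts SGD to simpler subnetworks. Recent work finds the same direction for matrix sensing with label noise [6] and for Muon [7].

It is also known that low rank can fail for reasons unrelated to noise. Gradient flow on ReLU networks need not minimize rank [8], and minimum-norm interpolants can be intrinsically high-dimensional [9]. We know of no earlier proof that minibatch noise takes a ReLU network from near a rank-one global minimizer to full rank, or that it undoes the variability collapse (NC1) of [10].

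Several of our ideas come from earlier work.

- The slow drift of SGD along a manifold of minimizers was analyzed in [11, 12], the latter building on Katzenberger [13]. Under label noise it reduces the trace of the Hessian.
- The link between flatness or noise and sparse ReLU activations appears in [14, 15]. Arditi et al. [16] study the competition between noise and weight decay in selecting a factorization.
- Our description of the minimizers uses convex duality for two-layer networks, as in [17].
- Our drift estimate uses a perturbed test function [18].

The proofs below are self-contained and involve neither injected noise nor a diffusion approximation.

## 3 Problem Setup

### 3.1 Assumptions

The network is $\rho f_V$, where $f_V(x)=V_L\sigma(V_{L-1}\cdots\sigma(V_1x))$, $L\ge2$, $\rho\geq0$ and $\sigma$ is the ReLU. We use the usual convention $\sigma'(0)=0$. Norms are Euclidean or Frobenius.

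The inputs are $\gamma x_1,\dots,\gamma x_N$, where the constant $\gamma>0$ places them in the unit ball, and the labels are $y_i=\pm1$. We write $F_i=y_i\rho f_V(\gamma x_i)$. The symbol $\langle\cdot\rangle$ denotes the average over the training set and $\langle\cdot\rangle_y$ the average over class $y$.

We parametrize weight decay by the gap to interpolation $\epsilon\in(0,1/100]$, and put
$$F_*=1-\epsilon,\qquad \rho_*=2^{L/2}F_*/\gamma,\qquad \kappa_*=2\epsilon F_* .$$
The loss is $\mathcal L=\langle(1-F)^2\rangle+\text{penalty}$. All results hold in both of the following models.

- **(N) Normalized layers**, the model of [1]. Here $\|V_l\|=1$, the scale $\rho$ is trained, and the penalty is $\lambda\rho^2$ with $\lambda=\epsilon F_*/\rho_*^2$.
- **(P) Plain weight decay.** Here $\rho=\rho_*$ is fixed, the $V_l$ are unconstrained, and the penalty is $\epsilon F_*\sum_l\|V_l\|^2$. After rescaling the learning rate, this is ordinary training of $W_l=\rho_*^{1/L}V_l$ with weight decay.

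At each step SGD draws an independent uniform subset of $B$ examples. GD is the case $B=N$. If $\nabla_l$ is the gradient in $V_l$ of the minibatch squared error, then
$$V_l\leftarrow V_l-\eta(\nabla_l+\kappa V_l).\tag{1}$$
In (P), $\kappa=\kappa_*$. In (N), $\kappa=-\operatorname{tr}(V_l^\top\nabla_l)$ is the Lagrange multiplier term, which is the same for all layers by homogeneity. In (N) we then rescale $V_l$ to unit norm, a factor $1+O(\eta^2)$, and $\rho$ takes its own gradient step.

The covariance of a minibatch mean is $c_B$ times the population covariance, where
$$c_B=\frac{N-B}{B(N-1)}.$$

We measure collapse by $\mathrm{NC}=\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$, the ratio of within-class to between-class variance of the features $\sigma(V_1\gamma x_i)$. For $L=2$ these are the last-layer features.

### 3.2 The training set

Let $d\geq3$ be a power of 3, and identify $\{1,\dots,d\}$ with a vector space over $\mathbb F_3$. We form a list $\mathcal K$ of colorings of this set, each with three color classes of equal size.

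- Take one nonzero linear functional from each pair $\pm k$. This gives $(d-1)/2$ colorings. Call one of them the base coloring.
- For each pair of base color classes, fix a spanning tree of the complete bipartite graph between them. For each edge of these trees, take the base coloring with the colors of the two endpoints exchanged. This gives $2d-3$ colorings.

Let $\Omega=\mathcal K\times\mathbb F_3$ with the uniform measure. A *block* is a set $\{k\}\times\mathbb F_3$. Define the activation patterns
$$\chi_0=1,\qquad \chi_j(k,i)=\mathbf 1[k(j)\ne i]\quad(1\le j\le d).$$

**Lemma 1.** (a) We have $\frac1d\sum_{j\ge1}\chi_j=\frac23$. If $\sum_{j\geq1} c_j=0$, then $\|\sum_{j\geq1} c_j\chi_j\|_{L^2}^2\ge\frac2{45}\|c\|^2$. In particular $\chi_1,\dots,\chi_d$ are linearly independent.

(b) The only $0/1$ functions in their span with exactly one zero in each block are $\chi_1,\dots,\chi_d$.

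*Proof.* (a) The first identity holds because the color classes have equal size. The linear colorings make up at least a fifth of $\mathcal K$. On their blocks, the mean of $(1-\chi_j)(1-\chi_{j'})$ is $\frac13$ for $j=j'$, and $\frac13\cdot\frac{d/3-1}{d-1}<\frac19$ otherwise. Hence the mean square of $\sum c_j\chi_j$ on these blocks is at least $\frac29\|c\|^2$. For independence, note that a vanishing combination has mean zero, and so has $\sum c_j=0$.

(b) Write $1-\chi=\sum c_j(1-\chi_j)$. For every coloring, the sums of $c$ over the three color classes are $1,0,0$ in some order. Let $J_0,J_1,J_2$ be the base classes, with $J_0$ having sum 1.

An exchange of $j\in J_1$ and $j'\in J_2$ shows that both $c_j-c_{j'}$ and $c_{j'}-c_j$ lie in $\{0,1\}$. Since the tree is connected, $c$ is constant on $J_1\cup J_2$, and hence zero there. Every $j\in J_0$ is exchanged with some element of $J_1$, which gives $c_j\in\{0,1\}$. Thus $c$ is a coordinate vector. ∎

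Let $E$ be the span of the functions $\chi_j-\frac23$, $j\ge1$. It has dimension $d-1$. Let $z:\Omega\to\mathbb R^{d-1}$ have as coordinates an orthonormal basis of $E$, multiplied by $\sqrt{5/2}$.

For $0\le\zeta<1$, the training set $\mathcal S_\zeta$ contains, for each $\omega\in\Omega$, the two examples
$$x=(1,\ (1-\zeta)z(\omega),\ 0),\quad y=+1,\qquad\qquad x=(-1,\ 0,\ (1-\zeta)z(\omega)),\quad y=-1 .$$
The first coordinate separates the classes. The dimension is $n=2d-1$, and there are $N=15d-21\le8n$ examples, counted with repetition. We use the same $\gamma$ for all $\zeta$.

**Lemma 2.** For every $\chi:\Omega\to\{0,1\}$ and each class $y$, we have $\|\langle\chi x\rangle_y\|\le1$. For $\zeta=0$, equality holds exactly for $\chi_0,\dots,\chi_d$. For $\zeta>0$ it holds only for $\chi_0$.

*Proof.* Let $p_k$ be the mean of $\chi$ on block $k$. Every function in $E$ has mean zero on every block, so
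$$\|\langle\chi x\rangle_y\|^2=(\operatorname{avg}_k p_k)^2+\tfrac52(1-\zeta)^2\|\mathrm{Proj}_E\chi\|_{L^2}^2\le\operatorname{avg}_k\big[p_k^2+\tfrac52p_k(1-p_k)\big].$$
The bracket equals $0,\frac23,1,1$ at $p_k=0,\frac13,\frac23,1$.

For the left side to be 1, the $p_k$ must all be equal, by strict convexity of the square. If they all equal 1, then $\chi=\chi_0$. If they all equal $\frac23$, equality holds exactly when $\zeta=0$ and $\chi-\frac23\in E$. Lemma 1(b) identifies these $\chi$. ∎

Let $g^\zeta_{y,j}=\langle\chi_jx\rangle_y$ and $g_{y,j}=g^0_{y,j}$. We drop $y$ when it is clear, and extend the patterns of a class by zero on the other class. The $g_j$ are unit vectors, and $g_{y,0}=ye_1$. For $j\ge1$,
$$g_j\cdot g_j^\zeta=1-\tfrac59\zeta,\qquad \|g_j^\zeta\|^2=\tfrac49+\tfrac59(1-\zeta)^2.\tag{2}$$

On $\mathcal S_0$ and for $j\ge1$, the product $g_j\cdot x$ equals $\frac23+\frac52(\chi_j-\frac23)\in\{\frac32,-1\}$ on its own class, and $-\frac23$ on the other class. Thus for every $j\geq0$ the neuron $g_j$ has activation pattern $\chi_j$, with no example on its boundary. Its outputs $\phi_j=\sigma(g_j\cdot x)$ satisfy
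$$\phi_0=\chi_0,\qquad \phi_j=\tfrac32\chi_j\ \ (j\ge1),\qquad \phi_0=\frac1d\sum_{j\ge1}\phi_j .\tag{3}$$
By Lemma 1, the last identity is their only linear relation up to scaling.

### 3.3 Landscape of the empirical risk

For $q_+,q_-\in[0,1]$ we define a network $\theta(q_+,q_-)$ with $\rho=\rho_*$. Its first layer has $d+1$ neurons for each class $y$, with outgoing weights $a_j\ge0$ and incoming weights $w_j$ given by
$$a_0^2=\frac{1-q_y}2,\qquad a_j^2=\frac{q_y}{2d}\ \ (j\ge1),\qquad w_j=a_jg_j .$$

Each later hidden layer has one unit per class, and the weights between units of different classes are zero. The remaining weights in layers $3,\dots,L$ equal $1/\sqrt2$. In the last layer, the weights of class $y$ carry the sign $y$.

All layers have unit norm. By (3), $F_i=F_*$ for every example of $\mathcal S_0$, which is the symmetric quasi-interpolation of [1, Property 1]. Call the common value of the loss $\mathcal L_*$.

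**Lemma 3.** At $\theta(q_+,q_-)$ and on $\mathcal S_0$, we have $\mathrm{NC}=(q_++q_-)/2$, and the $n$-th singular value of $V_1$ satisfies $s_n(V_1)^2\ge\min(q_+,q_-)/(18d)$. At $\theta(0,0)$ the matrix $V_1$ has rank one.

*Proof.* On its own class, $\phi_j$ has mean 1, and for $j\ge1$ it has variance $\frac12$. So class $y$ has variance $\gamma^2q_y/4$. The class means are orthogonal with squared norm $\gamma^2/2$, so $\operatorname{tr}\Sigma_B=\gamma^2/4$.

Let $\tilde g_j\in\mathbb R^{d-1}$ be the $z$-part of $g_j$, for $j\geq1$. These vectors sum to zero. Lemma 1 gives $\|\sum c_j\tilde g_j\|^2\ge\frac19\|c\|^2$ whenever $\sum c_j=0$, so $\sum\tilde g_j\tilde g_j^\top\succeq I/9$. Hence $V_1^\top V_1$ is block diagonal, with a first entry of at least $\frac49$ and two blocks bounded below by $q_\pm I/(18d)$. At $\theta(0,0)$, all rows of $V_1$ are multiples of $e_1$. ∎

We identify networks that differ by permuting neurons, adding zero neurons, or splitting a neuron $(a,w)$ into positive multiples whose squared factors sum to one. These operations commute with the update (1). Our dynamical results therefore apply to the wider networks obtained in this way.

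**Theorem 1.** Let $L=2$, with any width at least two. Every global minimizer on $\mathcal S_0$ is one of the networks $\theta(q_+,q_-)$, and each of these that fits in the given width is a global minimizer. For $\zeta>0$, the only global minimizer on $\mathcal S_\zeta$ is $\theta(0,0)$.

*Proof.* Expanding the square gives, at any depth,
$$\mathcal L-\mathcal L_*=\langle(F-F_*)^2\rangle-2\epsilon(\langle F\rangle-F_*)+(\text{penalty}-\text{penalty}_*).\tag{4}$$
Put $\tau=\rho/\rho_*$ in (N) and $\tau=(\|V_1\|^2+\|V_2\|^2)/2$ in (P). In both models the last term of (4) is at least $2\epsilon F_*(\tau-1)$.

Lemma 2 gives $0\le\langle\sigma(w\cdot x)\rangle_y\le\|w\|$ for every $w$. Summing over neurons,
$$\langle F\rangle\le\frac{\gamma\rho}2\sum|a|\,\|w\|\le F_*\tau .$$
So $\mathcal L\ge\mathcal L_*$, and $\theta(0,0)$ attains this value for every $\zeta$.

Equality forces $F\equiv F_*$, $\tau=1$, and $|a|=\|w\|$ for every neuron. By Lemma 2, it also forces each nonzero neuron to point along some $g_{y,j}$, with output sign $y$, and with $j=0$ if $\zeta>0$. Merge the neurons with the same direction. Then $\sum_ja_j^2\phi_j=\frac12$ on each class, and (3) gives the stated form. ∎

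From now on $L\geq2$ is arbitrary. We work with the *gated model*
$$F=\gamma\rho\,\Pi_y\sum_{j=0}^d a_j\chi_j\,w_j\cdot x\qquad\text{on class }y,$$
where $\Pi_y$ is the product of the unsigned class weights in layers $3,\dots,L$. This is a smooth function of the parameters.

Suppose that each $w_j$ is close in direction to $g_j$, the class weights and the $F_i$ are positive, and the data are close to $\mathcal S_0$. Then the gated model and the ReLU network have the same outputs and the same updates. In particular, the zero weights between classes receive zero gradient. We will show that these conditions persist.

Constants $c,C$ and $O(\cdot)$ may depend on $d,L,\gamma,\epsilon$ and on a parameter $\delta$ introduced below. They never depend on $\eta$ or $\zeta$.

Write $\rho=\rho_*(1+r)$, and write the squared norm of the class-$y$ weights in layer $l$ as $(1+\alpha_{l,y})/2$. Let $\hat a,\hat w$ be the weights $a,w$ of a class, each scaled to total norm one. Define
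$$e_y=1-\sum_j\hat a_j\,g^\zeta_j\cdot\hat w_j=\frac12\sum_j\|\hat w_j-\hat a_jg_j^\zeta\|^2+\frac12\sum_j\hat a_j^2\big(1-\|g_j^\zeta\|^2\big),\tag{5}$$
$$Z=r^2+\frac14\sum_{l,y}\alpha_{l,y}^2+e_++e_- .$$

Let $\Gamma$ be the smooth surface obtained from $\theta(q_+,q_-)$ by taking $a_0=\cos\vartheta_y/\sqrt2$ and $a_j=\sin\vartheta_y/\sqrt{2d}$, with $\vartheta_y\in(0,\pi)$. Thus $q_y=\sin^2\vartheta_y$. Negative $a_0$ is allowed only so that $q_y=1$ is an interior point. In (N), gradients and Hessians are taken along the constraint manifold.

**Lemma 4.** For small $Z$, the gated loss on $\mathcal S_\zeta$ satisfies
$$\mathcal L-\mathcal L_*\ge\tfrac12\langle(F-F_*)^2\rangle+\epsilon F_*Z-CZ^{3/2}.\tag{6}$$
For $\zeta=0$, every point of $\Gamma$ is a local minimizer of the gated loss. Its Hessian $H$ satisfies $H\succeq G:=\langle\nabla F\,\nabla F^\top\rangle$, and $\ker H$ is the tangent space of $\Gamma$.

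*Proof.* Let $A_y=\frac12\sum_l\alpha_{l,y}$. In (N) we have $A_++A_-=0$, and in (P) we have $r=0$. So in both models $r(A_++A_-)=0$, and the last term of (4) equals $\epsilon F_*(2r+r^2+A_++A_-)$. Moreover,
$$\frac{\langle F\rangle_y}{F_*}=(1+r)(1-e_y)\prod_l\sqrt{1+\alpha_{l,y}}=1+r+A_y+rA_y+\frac{A_y^2}2-\frac14\sum_l\alpha_{l,y}^2-e_y+O(Z^{3/2}).$$
Substituting into (4),
$$\mathcal L-\mathcal L_*=\langle(F-F_*)^2\rangle+\epsilon F_*\Big(Z-\frac{A_+^2+A_-^2}2\Big)+O(Z^{3/2}).$$
Jensen's inequality in each class gives $\langle(F-F_*)^2\rangle\ge\frac12F_*^2(A_+^2+A_-^2)-CZ^{3/2}$. Since $F_*\ge2\epsilon$, half of this term absorbs the negative one. This proves (6), and with it local minimality and $H\succeq G$.

Let a dot denote a variation in $\ker H$. By (5) and (6), it fixes $\rho$ and all class norms to first order, it has $\dot w_j=\dot a_jg_j$, and it has $\sum_ja_j\dot a_j\phi_j=0$. By (3), and because $a_j\neq0$ for $j\ge1$, these conditions leave one dimension per class. The kernel contains the two-dimensional tangent space of $\Gamma$, so the two are equal. ∎

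### 3.4 Gradient dynamics of one neuron

For neuron $j$ of class $y$, put
$$h_j=\frac2B\sum_{i\in\text{batch}}(1-F_i)\,\gamma\rho\,\Pi_y\,\chi_j(i)\,x_i .$$
On $\Gamma$ and for $\zeta=0$, this is the minibatch mean of $2\kappa_*\chi_jx$, and its expectation is $\kappa_*g_j$.

Drop the index $j$. With $\eta'=\eta/(1-\eta\kappa)$, the step (1) is
$$(a,w)\mapsto(a+\eta'h\cdot w,\ \ w+\eta'ah),$$
followed by multiplication of each layer by a positive scalar. The scalars of layers 1 and 2 have ratio $1+O(\eta^2)$.

Write $h=h^\parallel g+h^\perp$ with $h^\perp\perp g$. For $a>0$ and $b=g\cdot w>0$, define the imbalance $u=\log(a/b)$ and the tilt $v=w/b-g$. Before the rescaling, the step is exactly
$$a'=a\big(1+\eta'e^{-u}(h^\parallel+h^\perp\!\cdot v)\big),\qquad b'=b(1+\eta'e^uh^\parallel),\qquad v'=\frac{v+\eta'e^uh^\perp}{1+\eta'e^uh^\parallel}.\tag{7}$$

So $a$ and $b$ stay positive. Writing $\Delta$ for the increment in one step, we have, uniformly in the size of the neuron,
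$$\Delta u=\eta(-2h^\parallel\sinh u+e^{-u}h^\perp\!\cdot v)+O(\eta^2),\qquad \Delta v=\eta e^u(h^\perp-h^\parallel v)+O(\eta^2).$$
Let $\mathbb E$ denote expectation over the next minibatch. For small $u$ and $v$, Young's inequality gives
$$\mathbb E\,\Delta(u^2+\|v\|^2)\le-\eta\kappa_*(u^2+\|v\|^2)+C\eta\|\mathbb Eh-\kappa_*g\|^2+C\eta^2.\tag{8}$$

## 4 Low rank and Neural Collapse under GD

**Theorem 2.** There is $\eta_0>0$ with the following property. Let $0<\zeta\le\eta\le\eta_0$, and run GD on $\mathcal S_\zeta$ from $\theta(q_+,q_-)$ with $0<q_\pm\le\frac13$. Then $s_2(V_1)\to0$ and $\mathrm{NC}\to0$.

*Proof.* First run GD on the gated loss. By (2), (4) and (5), initially
$$\mathcal L-\mathcal L_*=\tfrac59\epsilon F_*\zeta(q_++q_-)+O(\zeta^2).$$
Fix a small $Z_0$. On the compact set $\{Z\le Z_0\}$, a step lowers the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$ and changes $Z$ by $O(\eta)$. By induction and (6), for all time,
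$$Z\le\tfrac59\zeta(q_++q_-)+O(\zeta^{3/2}),\qquad F_i-F_*=O(\sqrt\zeta).$$

Thus $h_j=\kappa_*g_j+O(\sqrt\zeta)$, and (8) gives $u_j^2+\|v_j\|^2=O(\eta)$ for all time. So the gated trajectory is the true one. Also, (2) and (5) give $e_y\ge(\frac59\zeta-O(\zeta^2))\sum_{j\ge1}\hat a_j^2$. Hence $\hat a_0^2\ge\frac14$ in both classes for all time.

Every limit point is critical, because of the decrease in the loss. Fix a limit point and a class. Criticality gives $a_jh_j=\kappa w_j$ and $h_j\cdot w_j=\kappa a_j$, with $\kappa$ close to $\kappa_*$. So each nonzero neuron has $\|h_j\|=\kappa$, and $\beta_j=\gamma\rho\Pi_ya_jw_j$ is a positive multiple of $h_j$.

Put $\tau=\kappa/(\gamma\rho\Pi_y)$, which is close to $\epsilon$. The conditions just found are the optimality conditions for the convex problem
$$\min_\beta\ \frac12\Big\langle\Big(1-\sum_j\chi_j\,\beta_j\cdot x\Big)^2\Big\rangle_y+\tau\sum_j\|\beta_j\|,$$
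where $j$ ranges over the nonzero neurons. These include $j=0$.

The point with $\beta_0=(1-\tau)g_0$ and all other $\beta_j=0$ has constant residual $\tau$. It satisfies the optimality conditions, since $\|g_j^\zeta\|<1$ for $j\ge1$. By strict convexity in the outputs, every minimizer has this same residual. The strict inequalities then force $\beta_j=0$ for $j\ge1$, and $\beta_0$ must be parallel to $g_0$.

So at every limit point the only nonzero rows of $V_1$ are positive multiples of $e_1$ and $-e_1$. This gives rank one and $\mathrm{NC}=0$. ∎

## 5 SGD bias towards a full-rank weight matrix

Fix $\delta\in(0,\frac13]$. In this section the training set is any perturbation of $\mathcal S_0$ in which each input $\gamma x_i$ moves by at most $\zeta\le\eta$. This includes $\mathcal S_\zeta$.

The symbols $\mathcal L,H,G$ refer to the gated model on $\mathcal S_0$. The perturbation changes each $h_j$ and each minibatch gradient by $O(\zeta)$.

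### 5.1 The size of the SGD noise

Work in a fixed small tube around the compact part of $\Gamma$ where $q_\pm\ge\delta/4$. Let $\pi$ be the nearest-point projection onto $\Gamma$, put $\xi=\theta-\pi(\theta)$, and read $q_\pm$ from $\pi(\theta)$. By Lemma 4, both $\mathcal L-\mathcal L_*$ and $\|\nabla\mathcal L\|^2$ lie between constant multiples of $\|\xi\|^2$.

For a small constant $c_1>0$, put
$$U=\mathcal L-\mathcal L_*+c_1\sum_{y,j}(u_{y,j}^2+\|v_{y,j}\|^2),\qquad R=\sqrt U .$$
Call a state in the tube *regular* if all $a_j,b_j$ are positive, $q_\pm\ge\delta/2$, and $U\le\eta^{3/4}$. For small $\eta$, the gated and true updates agree at regular states. Let $t_0$ be the first time at which the state is not regular, and let $T=\lfloor\exp(\eta^{-1/5})\rfloor$.

**Lemma 5.** Start from $\theta(q_+,q_-)$ with $\delta\le q_\pm<1$. For small $\eta$, the probability that $U>\eta^{3/4}$ at time $\min(t_0,T)$ is at most $CT\exp(-c\eta^{-1/4})$.

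*Proof.* At a regular state,
$$\mathbb E\Delta\mathcal L\le-c\eta(\mathcal L-\mathcal L_*)+C\eta^2,\qquad \|\mathbb Eh_j-\kappa_*g_j\|^2\le C(\mathcal L-\mathcal L_*+\eta^2).$$
Adding (8) and choosing $c_1$ small gives $\mathbb E\Delta U\le-c\eta U+C\eta^2$. Also, $|\Delta U|\le C(\eta R+\eta^2)$ for every minibatch.

Let $Y=\exp(c_2U/\eta)$ with $c_2>0$ small. By Hoeffding's lemma, the expected next value of $Y$ is at most $Y\exp(-cU+C\eta)$. The last factor exceeds one only when $U=O(\eta)$, and then $Y=O(1)$. Hence $\mathbb E\Delta Y\le C\eta$.

Since $Y=1$ initially, its mean at time $\min(t_0,T)$ is at most $1+C\eta T$. Markov's inequality finishes the proof. ∎

### 5.2 The drift along the minimizers

Write $\operatorname{logit}q=\log(q/(1-q))$ and
$$\nu=\tfrac12\,\eta^2c_B\,\epsilon^2d .$$

**Lemma 6.** For each class $y$ there is a function $\Psi$ with the following properties. If $B<N$, and $\eta$ and $\zeta/\eta$ are small enough, then at every regular state with $q_y\le\frac45$,
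$$\mathbb E\Delta\Psi\ge\nu,\qquad|\Delta\Psi|\le C\eta^{11/8}.$$
At such a state, and one step later, $\Psi=\frac12\operatorname{logit}q_y-\frac12\log d+O(\eta^{3/8})$.

*Proof.* For the neurons of class $y$ define
$$\psi_j=\frac12\log(a_jb_j)+\frac{u_j^2}8-\frac{\|v_j\|^2}4,\qquad \Phi=\frac1d\sum_{j\ge1}\psi_j-\psi_0 .$$
On $\Gamma$ we have $\Phi=\frac12\operatorname{logit}q_y-\frac12\log d$. Below, $\mathcal E$ denotes any term of size $O(\eta R^3+\eta^2R+\eta^3+\eta\zeta)$.

*Step 1: one neuron.* Rescaling the layers adds the same constant to every $\frac12\log(a_jb_j)$ and changes $u_j$ by $O(\eta^2)$. It therefore changes $\Phi$ by $\mathcal E$, and it is enough to expand (7).

The coefficient of $\eta'$ in $\Delta\psi$ is
$$h^\parallel\Big(\cosh u-\frac u2\sinh u+\frac{e^u}2\|v\|^2\Big)+(h^\perp\!\cdot v)\Big(\frac u4e^{-u}-\sinh u\Big).\tag{9}$$
The first bracket is $1+\frac12\|v\|^2+O(R^3)$. The second summand is $O(R^2)$. Its expectation is $O(R^3+\zeta)$, because $\mathbb Eh^\perp=O(R+\zeta)$.

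At $u=v=0$, the coefficient of $\eta'^2$ is
$$-\tfrac12(h^\parallel)^2-\tfrac14\|h^\perp\|^2=-\tfrac14\big((h^\parallel)^2+\|h\|^2\big).\tag{10}$$

*Step 2: comparing the neurons.* By (3), for every minibatch and every state,
$$\frac1d\sum_{j\ge1}h_j^\parallel-h_0^\parallel=O(\zeta).$$
So the leading terms of (9) cancel in $\Phi$. In the remaining terms we may replace $\eta'$ by $\eta$, and evaluate the moments of $h_j$ on $\Gamma$ with $\zeta=0$, at a cost of $\mathcal E$. There,
$$\mathbb E\big[(h_j^\parallel)^2+\|h_j\|^2\big]=2\kappa_*^2(1-c_B)+2\kappa_*^2c_B\,\big\langle\phi_j^2+\chi_j\|x\|^2\big\rangle_y .$$

Put $X=\langle\|x\|^2\rangle_y=1+\frac52(d-1)$. The last average equals $1+X$ for $j=0$. Its mean over $j\ge1$ equals $\frac32+\frac23X$. The difference is $(5d-6)/6\ge d/2$.

Using (10) and dropping the favorable terms $\|v_j\|^2$ with $j\ge1$, we obtain
$$\mathbb E\Delta\Phi\ge\frac14\eta^2c_B\kappa_*^2d-\frac12\eta\kappa_*\|v_0\|^2+\mathcal E.\tag{11}$$
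For every minibatch, $|\Delta\Phi|\le C(\eta R^2+\eta^2)$.

*Step 3: the tilt of neuron 0.* Let $P$ be the orthogonal projection of parameter space onto the components of $w_0$ perpendicular to $g_0$. It has rank $2d-2$. At points of $\Gamma$ its range is tangent to the constraints and normal to $\Gamma$, and $\|P\xi\|=b_0\|v_0\|$. Since $b_0^2=(1-q_y)/2+O(R)\ge\frac1{11}$,
$$\|v_0\|^2\le11\|P\xi\|^2 .$$

By Lemma 4, $H$ is positive definite on the normal space of $\Gamma$. So
$$M=2\int_0^\infty e^{-sH}Pe^{-sH}\,ds$$
is finite, positive semidefinite and smooth along $\Gamma$. It satisfies $HM+MH=2P$, and hence $\operatorname{tr}(MH)=2d-2$.

Let $Q(\theta)=\xi^\top M\xi$, with $M$ evaluated at $\pi(\theta)$ and extended by zero outside that normal space. Since $\nabla\mathcal L=H\xi+O(R^2)$, Taylor's formula gives
$$\mathbb E\Delta Q=-2\eta\|P\xi\|^2+\eta^2\operatorname{tr}(M\Sigma)+\mathcal E,\qquad|\Delta Q|\le C(\eta R+\eta^2).$$
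Here $\Sigma$ is the covariance of the minibatch gradient at $\pi(\theta)$.

All residuals at that point equal $\epsilon$. Therefore
$$\Sigma=4\epsilon^2c_B\operatorname{Cov}(\nabla F)\preceq4\epsilon^2c_BG\preceq4\epsilon^2c_BH,$$
and so $\operatorname{tr}(M\Sigma)\le8\epsilon^2c_Bd$.

*Step 4: conclusion.* Take $\Psi=\Phi-\frac{11}4\kappa_*Q$. The term in $\|P\xi\|^2$ compensates for the negative term of (11), which leaves
$$\mathbb E\Delta\Psi\ge\eta^2c_Bd\,\kappa_*\Big(\frac{\kappa_*}4-22\epsilon^2\Big)+\mathcal E\ge0.54\,\eta^2c_B\epsilon^2d+\mathcal E .$$
We used $\epsilon\le1/100$ and $\kappa_*\ge1.98\epsilon$.

At a regular state $R\le\eta^{3/8}$, so $\mathcal E=O(\eta^{17/8}+\eta\zeta)$. Since $c_B\ge N^{-2}$, this error is negligible when $\eta$ and $\zeta/\eta$ are small. The other two claims follow from the bounds on the increments and from $Q=O(R^2)$. ∎

### 5.3 Full rank and loss of collapse

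**Theorem 3.** Fix $d$, $L\ge2$, $\epsilon\le1/100$ and $\delta\in(0,\frac13]$. There are $\eta_0,c_0>0$ with the following property. Let $\eta\le\eta_0$ and $1\le B<N$. Take any training set whose inputs are within $c_0\eta$ of those of $\mathcal S_0$, with the same labels. Run SGD, in model (N) or (P), from $\theta(q_+,q_-)$ with $\delta\le q_\pm<1$.

Then, with probability at least $1-\exp(-\eta^{-1/5})$, at every step $t$ with
$$\frac{2\log(5/\delta)}{\eta^2c_B\,\epsilon^2d}\le t\le\exp(\eta^{-1/5}),$$
we have
$$s_n(V_1)\ge\frac{\|V_1\|}{4\sqrt n}\qquad\text{and}\qquad\mathrm{NC}\ge\frac23 .$$
On the same event, at every step up to $\exp(\eta^{-1/5})$, the loss is at most $\mathcal L_*+2\eta^{3/4}$ and $\max_i|F_i-F_*|\le\eta^{1/3}$.

*Proof.* Fix a class. Sum $\Delta\Psi-\mathbb E\Delta\Psi$ over the steps before $t_0$ that start with $q_y\le\frac45$. This is a martingale with increments at most $C\eta^{11/8}$.

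By Azuma's inequality, the probability that it falls by more than $\nu m/2+1/30$ over a given interval of $m$ steps is at most
$$\exp\Big(-\frac{(\nu m/2+1/30)^2}{Cm\,\eta^{11/4}}\Big)\le\exp(-c\eta^{-3/4}).$$
Take a union bound over both classes and all intervals in $[0,T]$, and exclude also the event of Lemma 5. For small $\eta$, the total excluded probability is below $\exp(-\eta^{-1/5})$.

On the remaining event, suppose that $s\le t\le\min(t_0,T)$ and that $q_y\le\frac45$ at times $s,\dots,t-1$. Lemma 6 gives
$$\operatorname{logit}q_y(t)-\operatorname{logit}q_y(s)\ge\nu(t-s)-\tfrac1{10}.\tag{12}$$
One step changes $q_y$ by $O(\eta)$. So every maximal interval of this kind starts either at time 0, with $q_y\ge\delta$, or with $q_y\ge\frac45-O(\eta)$. Inequality (12) now has three consequences.

- The value $q_y$ never falls below $\delta/2$. Since $U$ stays at most $\eta^{3/4}$, it follows that $t_0>T$.
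- The value $q_y$ exceeds $\frac45$ by time $\log(5/\delta)/\nu$.
- After that it stays above $\frac34$ until time $T$, because $\operatorname{logit}\frac45-\operatorname{logit}\frac34=\log\frac43>\frac1{10}$.

Thus, in the stated range of times, the network is within $O(\eta^{3/8})$ of some $\theta(q_+,q_-)$ with $q_\pm\ge\frac34$. At that point Lemma 3 gives $\mathrm{NC}\ge\frac34$ and
$$s_n(V_1)^2\ge\frac1{24d}\ge\frac1{15n}.$$
The claimed bounds follow by continuity. The bounds on the loss and the margins follow from $U\le\eta^{3/4}$ and $\zeta\le\eta$. ∎

**Remarks**

- Fix $\delta$ and then a sufficiently small $\zeta>0$. Theorems 2 and 3 both apply to the single training set $\mathcal S_\zeta$ and the start $\theta(\delta,\delta)$, for all learning rates in an interval $[C\zeta,\eta_0]$. This start is within $O(\sqrt\delta)$ of $\theta(0,0)$, which for $L=2$ is the only global minimizer.
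- Every matrix with $n$ columns has $s_n\le\|V_1\|/\sqrt n$, so the singular value bound is optimal up to the factor 4. Every matrix of rank at most $k$ is at squared distance at least $\frac{n-k}{16n}\|V_1\|^2$ from $V_1$.
- On $\mathcal S_0$ with $L=2$, Theorem 1 shows that our family contains all global minimizers, at every width. SGD with a small enough learning rate therefore reaches the state of Theorem 3 from every global minimizer with $0<q_\pm<1$.

## 6 Summary

**Low rank.** The rank bound of [1, Lemma 8] assumes that every minibatch gradient vanishes. This assumption cannot be replaced by the requirement that SGD stay near the minimum loss with nearly equal margins. Under that requirement the first layer can have full rank in a quantitative sense, even when the global minimizer has rank one and GD approaches rank one from the same start.

**Neural Collapse.** The same applies to [1, Theorem 5]. With one hidden layer, symmetric quasi-interpolation holds up to $\eta^{1/3}$ along our whole trajectory, yet the within-class variance grows to the order of the between-class variance. The equality of the residuals is what bounds the noise covariance by the Hessian in Lemma 6.

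**Remarks**

- The data lie within $O(\eta)$ of a tie, the starting networks are constructed, and $\eta_0$ depends on $d,L,\epsilon,\delta$. We make no claim about typical data or random initialization.
- For $L\ge3$ the results concern the first layer and its features. We do not claim global optimality at those depths, or a loss of collapse in the last layer.
- The largest singular value of $V_1$ remains of order one. The example rules out accurate low-rank approximation, but its stable rank is bounded.

**Conclusion.** Minibatch noise with weight decay does not always favor low rank or collapse. A theorem asserting such a bias for ReLU networks needs further assumptions on the data, the initialization or the learning rate.

## References

[1] M. Xu, A. Rangamani, Q. Liao, T. Galanti, T. Poggio. Dynamics in deep classifiers trained with the square loss: normalization, low rank, neural collapse, and generalization bounds. *Research*, 2023.

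[2] T. Galanti, Z. Siegel, A. Gupte, T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.

[3] Z. Wang, A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: one-way jumps from high to low rank. ICLR, 2024.

[4] A. Varre, M. Sagitova, N. Flammarion. SGD vs GD: rank deficiency in linear networks. NeurIPS, 2024.

[5] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.

[6] Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581.

[7] T. Jacobs, R. Burkholz. From parallel to sequential: small-batch noise restores simplicity bias of Muon. arXiv:2610.16868.

[8] N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.

[9] N. Ardeshir, D. Hsu, C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. COLT, 2023.

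[10] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[11] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[12] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[13] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

[14] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS, 2023.

[15] M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.

[16] A. Arditi, W. Xie, D. Bau, L. Ziyin. Learning the identity: a case study of how SGD selects among functional decompositions. arXiv:2610.00615.

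[17] M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.

[18] H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
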